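# On the number of product-form terms needed for the shortest relay queue policy with collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saxena, Dimitriou and Kapodistria wrote the equilibrium distribution of a two-relay random access network with collisions and shortest queue routing as a series of product-form terms. We ask how far this series can be compressed. For a stable system with fair tie-breaking, let $N(\varepsilon)$ be the least number of product-form terms, with arbitrary complex parameters, that approximate the distribution on one side of the diagonal within $\varepsilon$ in $\ell^1$. Put $L=\log(1/\varepsilon)$.

For identical relays we prove that $N(\varepsilon)=2\sqrt{L/\log(1/q)}+O(1)$, with $q$ explicit, outside a null set of parameters. On that set we also determine $N(\varepsilon)$ up to $O(1)$. If the two transmission probabilities differ and both are at least $1/2$, then $N(\varepsilon)\sim\alpha L/\log L$, with $\alpha$ explicit. For arbitrary transmission probabilities $N(\varepsilon)=O(L/\log L)$, and for almost all parameters this order is attained along a sequence of accuracies.

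**Keywords:** Join the shortest queue; Random access; Compensation approach; Lower bounds; Hankel operators; Gaussian quadrature.

## 1 Introduction

In a relay-assisted random access network, a source hands its packets to relays, which compete for a common channel. Routing each packet to the shortest relay queue balances the buffers, but the queues then interact through both the routing and the collisions. Saxena, Dimitriou and Kapodistria [1] solved this model for two identical relays by the compensation approach. Their algorithm truncates a series of product-form terms $c\gamma^k\delta^l$, and they compare its accuracy and cost with those of the power series algorithm.

That comparison leaves open how many terms are really needed. A second question concerns symmetry, which is assumed in [1] for ease of presentation. We show that truncation is in general far from optimal, and that the best possible number of terms depends on the symmetry.

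### 1.1 Related work

The compensation approach is due to Adan, Wessels and Zijm [2, 4]. For the classical asymmetric shortest queue it produces a binary tree of terms [3]; see also Cohen [5] and, for a related policy, Selen et al. [6]. Section 3 follows the scheme of [3, 4], as anticipated in [1, Remark 3.4]. The link with the matrix geometric approach is studied in [7]. Chen, Boucherie and Goseling [8] give necessary conditions for an exact representation by geometric terms, and Adan and Dimitriou [9] exhibit walks for which compensation stops after three terms. We are not aware of a published determination of the optimal number of terms, as a function of the accuracy, for a two-queue shortest queue model.

The tools come from approximation theory. Hankel singular values govern rational approximation [10] and approximation by exponential sums [11]. The use of orthogonal polynomials for Markov functions is classical; see [12] for measures supported on an interval. The measures that arise here are discrete, may have mixed signs, and live on two branches of a curve. The equation for the constant $\alpha$ is Moran's equation [13].

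### 1.2 Contribution

**Application oriented contribution.** For identical relays with generic parameters, the number of terms can be reduced from order $L$ to order $\sqrt L$. We find the optimum up to an additive constant. For different relays with transmission probabilities at least $1/2$, the number can be reduced from a power of $1/\varepsilon$ to $(\alpha+o(1))L/\log L$, and no further.

**Fundamental contribution.** The lower bounds apply to every choice of product-form terms. They show that an arbitrarily small asymmetry can nearly square the number of terms required as $\varepsilon\to0$. The reason is that the compensation maps of two different relays do not commute, which keeps the nodes of the tree apart.

### 1.3 Paper structure

Section 2 describes the model and states the results. Section 3 derives the series for arbitrary relays, and Section 4 gives the tools for bounding $N(\varepsilon)$. Sections 5 and 6 treat the symmetric and the asymmetric system. Section 7 compares the results with truncation and Section 8 concludes. Three technical lemmas are proved in the appendices.

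## 2 The model

At the beginning of each slot a packet arrives with probability $\lambda$. It joins the shorter of two relay queues, and ties are broken by a fair coin. At the end of the slot, each non-empty relay $r$ transmits independently with probability $a_r\in(0,1)$. A packet leaves if exactly one relay transmits. Write $\bar x=1-x$, $r'=3-r$, and
$$s_r=a_r\bar a_{r'},\qquad s=s_1+s_2,\qquad s_0=1-s .$$

Let $\pi^r_{k,l}=\mathbb P(Q_r=k,\ Q_{r'}=k+l)$, $k,l\ge0$, in equilibrium at the beginning of a slot. We call $r$ the *side* and $k+l$ the *level*, and we omit $r$ when $l=0$. Let $x$ and $y$ denote the probabilities before and after the arrival epoch, with $x^r_{-1,l}=0$. Away from the origin the balance equations are
$$
\begin{aligned}
y^r_{k,l}&=\bar\lambda x^r_{k,l}+\lambda x^r_{k-1,l+1}+\tfrac\lambda2x_{k,0}\mathbb 1_{\{l=1\}},&&k\ge0,\ l\ge1,&&\text{(1a)}\\
y_{k,0}&=\bar\lambda x_{k,0}+\lambda(x^1_{k-1,1}+x^2_{k-1,1}),&&k\ge1,&&\text{(1b)}\\
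x^r_{k,l}&=s_0y^r_{k,l}+s_ry^r_{k+1,l-1}+s_{r'}y^r_{k,l+1},&&k,l\ge1,&&\text{(1c)}\\
x_{k,0}&=s_0y_{k,0}+s_2y^1_{k,1}+s_1y^2_{k,1},&&k\ge1,&&\text{(1d)}\\
x^r_{0,l}&=\bar a_{r'}y^r_{0,l}+s_ry^r_{1,l-1}+a_{r'}y^r_{0,l+1},&&l\ge1.&&\text{(1e)}
\end{aligned}
$$

### 2.1 Stability condition

Throughout we assume the stability condition of [1], namely $0<\lambda<s$. Equivalently,
$$0<\rho:=\frac{\lambda s_0}{\bar\lambda s}<1 .$$

**Lemma 2.1.** *The chain is ergodic. Its equilibrium distribution is a real-analytic $\ell^1$-valued function of $\theta=(a_1,a_2,\lambda/s)\in(0,1)^3$.*

The proof is in Appendix A.

### 2.2 Main results

A *product-form term* is an array $(\gamma^ke_l)_{k,l\ge0}$ with $e_l=c\delta^l$ for $l\ge2$, where $\gamma,\delta,c,e_0,e_1\in\mathbb C$. As in [1], the rows $l=0,1$ have their own coefficients. Let $N(\varepsilon)$ be the least number of such terms whose sum is within $\varepsilon$ of $\pi:=\pi^1$ in $\ell^1$. The results for $\pi^2$ follow by exchanging the relays.

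Let $w_r<1<\hat w_r$ be the roots of $(\bar\lambda+\lambda w)(s_0w+s_r)=w$. Put $q_r=w_r/\hat w_r$, and define $\alpha>0$ by
$$q_1^\alpha+q_2^\alpha=1 .$$
Asymptotic statements refer to $L=\log(1/\varepsilon)\to\infty$ with the parameters fixed. The constants $c,C>0$ may depend on the parameters and may change from line to line.

**Theorem 2.2.** *Let $a_1=a_2=a$ and $q=q_1=q_2$. If the compensation series terminates, then $N(\varepsilon)$ is bounded. For each $a$ this happens for at most countably many $\lambda$, and it never happens if $a\ge1/2$. In all other cases,*
$$N(\varepsilon)=2\sqrt{\frac{L}{\kappa\log(1/q)}}+O(1),\qquad 
\kappa=\begin{cases}3/2,&\lambda=(1-2a)/\bar a,\\ 1,&\text{otherwise.}\end{cases}$$

**Theorem 2.3.**

1. *For all parameters, $N(\varepsilon)\le(2\alpha+o(1))L/\log L$.*
2. *If $a_1\ne a_2$ and $a_1,a_2\ge1/2$, then for every $\lambda\in(0,s)$,*
$$N(\varepsilon)=(\alpha+o(1))\frac{L}{\log L}.$$
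3. *For Lebesgue-almost all $(\lambda,a_1,a_2)$ in the stability region,*
$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)\log L}{L}>0,\qquad 
\liminf_{\varepsilon\to0}\frac{N(\varepsilon)\log L\,\log\log L}{L}>0 .$$

## 3 Equilibrium analysis: compensation approach

The lower bounds require the signs of the coefficients, so we derive the series in a form that displays them.

**Step 1: the interior.** Let $h(z)=\bar\lambda+\lambda z$ and $\delta=\gamma z$. The pair $x^r_{k,l}=\gamma^k\delta^l$, $y^r_{k,l}=h(z)x^r_{k,l}$ solves (1a) and (1c) for $k\ge1$, $l\ge2$ if
$$\gamma z=D_r(z):=\frac1{s_{r'}}\Big(\frac1{h(z)}-s_0-\frac{s_r}z\Big).\tag{2}$$
For fixed $\delta$, and with $S=s_0+s_{r'}\delta$, the equation $D_r(z)=\delta$ is the quadratic
$$\lambda Sz^2-(1-\bar\lambda S-\lambda s_r)z+\bar\lambda s_r=0.\tag{3}$$
The following lemma is proved in Appendix B.

**Lemma 3.1.** *Let $0\le\gamma\le\rho^2$.*

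1. *Equation (2) has exactly two positive roots $z_r(\gamma)<1<\hat z_r(\gamma)$, both analytic in $\gamma$. We have $\gamma\hat z_r^2\le1$, with equality exactly at $\gamma=\rho^2$. The function $z_r$ is a power series whose coefficients are non-negative and sum to at most one.*
2. *For $\delta=\gamma z_r(\gamma)$, the second root $Z_r(\gamma)$ of (3) exceeds $1/\rho$. The map $f_r(\gamma)=\delta/Z_r(\gamma)$ satisfies $f_r(\gamma)\le\rho\gamma$ and $Z_r=\hat z_r\circ f_r$. Moreover $\delta Z_r<1$.*
3. *We have $q_1+q_2<1$ and $f_r(\gamma)=q_r\gamma\,\big(1+(1-q_r)v_r\gamma+O(\gamma^2)\big)$, with constants $v_r$ that differ whenever $a_1\ne a_2$.*

**Step 2: the diagonal.** Put $\chi(\gamma,z)=(1/z-\gamma z)/h(z)$ and $g_r(z)=s_r/z-s_{r'}\gamma z$. For fixed $\gamma$, index the four pairs of a side and one of its roots as $(r_j,\zeta_j)$, and write $h_j=h(\zeta_j)$.

**Lemma 3.2.** *Suppose that the amplitudes $t_j$ satisfy*
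$$\sum_jt_j=0,\qquad\sum_{r_j=1}t_jg_1(\zeta_j)=\sum_{r_j=2}t_jg_2(\zeta_j).\tag{4}$$
*Put $E=-\sum_jt_j\zeta_j/h_j$ and $F=-\gamma\sum_jt_j\zeta_j$. Then (1a)–(1d) hold for $k\ge1$ with $x_{k,0}=E\gamma^{k+1}$, $y_{k,0}=F\gamma^k$ and, for $l\ge1$,*
$$x^r_{k,l}=\gamma^{k+l}\Big(\sum_{r_j=r}t_j\chi(\gamma,\zeta_j)\zeta_j^l-\frac{\lambda E}{2\bar\lambda}\mathbb 1_{\{l=1\}}\Big),\qquad 
y^r_{k,l}=\gamma^{k+l}\sum_{r_j=r}t_jh_j\chi(\gamma,\zeta_j)\zeta_j^l .$$

*Proof.* Equation (1a) is immediate, and so is (1c) for $l\ge2$. Since $\sum t_j=0$, we have $\sum t_j/h_j=\lambda E/\bar\lambda$. Hence the right-hand side of (1b), divided by $\gamma^k$, is
$$\bar\lambda\gamma E-\lambda\gamma\sum_j t_j\zeta_j^2/h_j=F.$$
By (2), the right-hand side of (1d), divided by $\gamma^{k+1}$, is
$$\sum_jt_j\big(s_{r_j'}-s_0\zeta_j-s_{r_j'}\gamma\zeta_j^2\big)=\sum_jt_j(s-\zeta_j/h_j)=E .$$
Finally, (1c) for $l=1$ requires $G_1=G_2=\lambda E/(2\bar\lambda)$, where
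$$G_r=s_r\Big(\sum_{r_j=r}t_j/\zeta_j+\gamma\sum_{r_j\ne r}t_j\zeta_j\Big).$$
Now $G_1=G_2$ by (4), and $G_1+G_2=\sum t_j(1/h_j-s_0)=\lambda E/\bar\lambda$ by (2). ∎

For $\sigma\in\{1,2\}$, let $\Psi_\sigma(\gamma)$ be the solution with amplitude $-1$ at $\hat z_\sigma$, amplitude $0$ at $\hat z_{\sigma'}$, and amplitude $p_{\sigma r}(\gamma)$ at $z_r$, where
$$p_{\sigma\sigma}=\frac{g_\sigma(\hat z_\sigma)+g_{\sigma'}(z_{\sigma'})}{g_1(z_1)+g_2(z_2)},\qquad p_{\sigma\sigma'}=1-p_{\sigma\sigma}.$$
These amplitudes satisfy (4). The functions $g_r$ are strictly decreasing, and $g_1(z)+g_2(z')=(1-\gamma zz')(s_1/z+s_2/z')$. Therefore all $p_{\sigma r}$ are strictly positive on $[0,\rho^2]$.

**Step 3: the boundary $k=0$.** For $l\ge2$, redefine $y^r_{0,l}=\bar\lambda x^r_{0,l}$, as (1a) requires. This affects no equation with $k\geq1$. For $l\ge3$, a solution from Step 1 leaves in (1e) the residual
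$$\delta^l\big[1-\bar\lambda\bar a_{r'}-\bar\lambda a_{r'}\delta-s_rh(z)/z\big]=\delta^l\,\bar\lambda a_r\big[a_{r'}(1-\delta)-\bar a_{r'}(1-1/z^*)\big].$$
Here $z^*$ is the other root of (3), and we used $\bar\lambda s_r(1/z+1/z^*)=1-\bar\lambda S-\lambda s_r$. With $\delta=\gamma z_r(\gamma)$, define
$$V_r(\gamma)=a_{r'}(1-\delta)-\bar a_{r'}(1-1/Z_r),\qquad 
\Gamma_r(\gamma)=\frac{\chi(\gamma,z_r)}{\chi(f_r(\gamma),Z_r)}\cdot\frac{V_r(\gamma)}{a_{r'}(1-\delta)+\bar a_{r'}(1/z_r-1)} .$$
By Lemma 3.1, $\Gamma_r$ equals $V_r$ times a positive analytic function on $[0,\rho^2]$. Since $\delta<1/Z_r<1$, we have $V_r>0$ on this interval if $a_{r'}\ge1/2$.

For a word $u$ over $\{1,2\}$, let $\sigma(u)$ be its last letter, with $\sigma(\emptyset)=2$. Starting from $\gamma_\emptyset=\rho^2$ and some $b_\emptyset>0$, define the *nodes* and coefficients
$$\gamma_{ur}=f_r(\gamma_u),\qquad b_{ur}=b_u\,p_{\sigma(u)r}(\gamma_u)\,\Gamma_r(\gamma_u).$$
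In the sum $\sum_ub_u\Psi_{\sigma(u)}(\gamma_u)$, the residual of the $z_r$-term of $u$ cancels that of the $\hat z_r$-term of $ur$. The $\hat z_2$-term of the empty word vanishes, because $\chi(\rho^2,1/\rho)=0$.

Let $q_u$ be the product of the $q_r$ over the letters of $u$. Lemma 3.1 gives, uniformly in $u$,
$$cq_u\le\gamma_u\le Cq_u.\tag{5}$$

**Step 4: convergence and identification.** The entries of $\Psi_\sigma(\gamma)$ at level $m$ are $O(\gamma^{m/2})$, since $\gamma\hat z_r\le\sqrt\gamma$. Also $|b_u|\le C^{|u|+1}$ and $\gamma_u\le\rho^{|u|+2}$. So for large $K$ the series is absolutely summable over the levels $\ge K$, and it solves (1a)–(1e) at the levels $>K$.

These equations involve only one value from a lower level, namely $x_{K,0}$. Subtract the multiple of the equilibrium solution that has the same $x_{K,0}$. The difference is summable, and it is invariant for the half-slot chain killed on reaching level $K$. By recurrence it is zero. The multiple is positive, since the empty word dominates $x^1_{k,2}$ as $k\to\infty$. We choose $b_\emptyset$ so that the multiple is one.

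Since $g_2(z_2)\ne g_2(\hat z_2)$, the conditions (4) determine the amplitudes on side 2 from those on side 1, analytically in $\gamma$. Let $\Theta(\gamma)$ and $\hat\Theta(\gamma)$ be the arrays $x^1$ obtained from the amplitudes $(1,0)$ and $(0,1)$ at $(z_1,\hat z_1)$. Each is a single product-form term. We have proved the following.

**Proposition 3.3.** *Let $\mu$ place mass $b_up_{\sigma(u)1}(\gamma_u)$ at $\gamma_u$ for every word $u$. Let $\hat\mu$ place mass $b_u$ at $\gamma_u$ for every word $u$ ending in $1$. There is $K_0\ge2$ such that, with absolute convergence,*
$$\pi_{k,l}=\int\Theta_{k,l}\,d\mu-\int\hat\Theta_{k,l}\,d\hat\mu,\qquad k+l\ge K_0.\tag{6}$$
*If $a_1,a_2\ge1/2$, then $b_u\ge c^{|u|+1}$ for all $u$, and $\mu\ge c\hat\mu\ge0$.*

## 4 Bounds on the number of terms

Fix $K\ge K_0$.

### 4.1 Lower bounds

Identify an array with a power series $P(\gamma,\delta)$, and let $\|P\|_p$ be the $\ell^p$ norm of its coefficients. Let $H(\pi)$ be the Hankel operator on $\ell^2(\mathbb Z_+^2)$ with entries $\pi_{K+k+k',K+l+l'}$. By (6), its quadratic form at a real $P\in\ell^1$ is
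$$\mathcal H(P)=\int\chi(\gamma,z_1)(\gamma^2z_1)^KP(\gamma,\gamma z_1)^2\,d\mu-\int\chi(\gamma,\hat z_1)(\gamma^2\hat z_1)^KP(\gamma,\gamma\hat z_1)^2\,d\hat\mu.\tag{7}$$
On the respective supports, both factors $\chi$ lie between positive constants.

**Lemma 4.1.** *Let $U_\pm$ be finite-dimensional real subspaces such that $\pm\mathcal H(P)>\varepsilon\|P\|_2^2$ for all non-zero $P\in U_\pm$. Then $N(\varepsilon)\ge\dim U_++\dim U_-$.*

*Proof.* Schur's test gives $\|H(e)\|\le\|e\|_1$ for every array $e$. In particular, the self-adjoint operator $H(\pi)$ is compact. By the min-max principle, it has at least $\dim U_++\dim U_-$ eigenvalues of modulus greater than $\varepsilon$. An operator of smaller rank annihilates a non-zero vector in the span of their eigenvectors, so its distance from $H(\pi)$ exceeds $\varepsilon$. A sum of $N$ product-form terms has a Hankel matrix of rank at most $N$. ∎

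**Remark 4.2.** Only the rank of the Hankel matrix is used. All our lower bounds therefore also apply to the matrix size in approximations $\boldsymbol aA^kB^l\boldsymbol b$ with commuting matrices $A,B$.

### 4.2 Upper bounds

Restrict $\gamma^{-K}\Theta(\gamma)$ and $\gamma^{-K}\hat\Theta(\gamma)$ to the levels $\ge K$. For small $R>0$, these are analytic $\ell^1$-valued functions on a neighbourhood of $|\gamma|\le R$. Let $\omega$ and $\hat\omega$ be the restrictions of the finite signed measures $\gamma^K\mu$ and $\gamma^K\hat\mu$ to $(0,R/4]$. Define
$$\eta_n(\omega)=\inf\frac{\int|P|^\nu\,d|\omega|}{\min_{|t|=R}|P(t)|^\nu}.$$
The infimum runs over polynomials $P$ of degree $n$ with all zeros in $|t|<R$. The exponent $\nu=1$ is always allowed. The exponent $\nu=2$ is allowed if $P$ is $\omega$-orthogonal to all polynomials of lower degree.

**Lemma 4.3.** *If $\varepsilon>C(\eta_n(\omega)+\eta_n(\hat\omega))$, then $N(\varepsilon)\le2n+C$.*

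*Proof.* Let $\Phi$ be the first of the two analytic functions, and let $I$ be its Hermite interpolant at the zeros of $P$. Then $\int I\,d\omega$ is a linear combination of $n$ values of $\Phi$ at non-zero points, or a limit of such combinations. Hermite's formula gives
$$\int(\Phi-I)\,d\omega=\frac1{2\pi i}\oint_{|t|=R}\frac{\Phi(t)}{P(t)}\int\frac{P(\gamma)}{t-\gamma}\,d\omega(\gamma)\,dt .$$
If $P$ is orthogonal, the inner integral equals $P(t)^{-1}\int P(\gamma)^2(t-\gamma)^{-1}d\omega$, because $(P(t)-P(\gamma))/(t-\gamma)$ has degree less than $n$. In both cases the error is at most $C$ times the quotient in the definition of $\eta_n$. The same argument applies to $\hat\omega$.

The finitely many terms with $\gamma_u>R/4$ are kept unchanged. It remains to correct the levels below $K$. Any array supported there is an $\ell^1$-limit of sums of $K^2$ terms: take divided differences of $\gamma^k\delta^l$ on a $K\times K$ grid that shrinks to the origin. ∎

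## 5 The symmetric system

Let $a_1=a_2=a$ and drop the index $r$. All words of length $i$ have the same node $\gamma_i$. Put $\delta_i=\gamma_iz(\gamma_i)$ and $B_i=\sum_{|u|=i}b_u$. Then $\gamma_i$ and $\delta_i$ are of exact order $q^i$, and both decrease by a factor at most $\rho$ at each step.

We have $p_{11}=p_{22}$. Also $p_{\sigma r}(\rho^2)=1/2$, because $g(1/\rho)=0$ at $\gamma=\rho^2$. Induction now gives
$$B_{i+1}=\Gamma(\gamma_i)B_i,\qquad\mu\{\gamma_i\}=B_i/2\quad(i\ge0),\qquad\hat\mu\{\gamma_i\}=B_i/2\quad(i\ge1).$$
The series therefore terminates exactly when some $V(\gamma_i)$ vanishes, that is, when $a(1-\delta_i)=\bar a(1-\gamma_{i+1}/\delta_i)$. The next lemma is proved in Appendix B.

**Lemma 5.1.** *We have $V(0)=0$ if and only if $\lambda=(1-2a)/\bar a$, and this zero is simple. For each $a$, the series terminates for at most countably many $\lambda$, and for none if $a\ge1/2$. For every $i\ge0$ there are stable parameters for which it has exactly $2i+1$ terms.*

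If the series does not terminate, it follows that
$$|B_i|=q^{(\kappa-1)i^2}e^{O(i)}.\tag{8}$$
The $B_i$ may change sign, and the following lemma takes the place of positivity. Put $A=\prod_{m\ge1}(1-\rho^m)^{-1}$, and fix $\tau\in(0,1)$ with $A\tau/(1-\tau)\le0.1$.

**Lemma 5.2.** *Let the points $X_0,X_1,\dots$ carry non-zero real weights with $|c_{j+1}|\le\tau^2|c_j|$. Let the real polynomials $P_j$ satisfy $P_j(X_i)=0$ for $i<j$, $P_j(X_j)=1$, and $|P_j(X_i)|\le A$ for all $i$. For $\xi\in\mathbb R^{n+1}$, put $P_\xi=\sum_{j\le n}\xi_j|c_j|^{-1/2}P_j$. Then*
$$\sum_i|c_i|P_\xi(X_i)^2\le1.21\|\xi\|^2,\qquad\sum_ic_iP_\xi(X_i)^2=\sum_j\operatorname{sgn}(c_j)\xi_j^2+\xi^{\mathsf T}\Delta\xi,$$
*where $\Delta$ is a symmetric matrix with $\|\Delta\|\le0.21$.*

*Proof.* The matrix $\big(|c_i/c_j|^{1/2}P_j(X_i)\big)_{i,j}$ is lower triangular with unit diagonal. Its other entries are at most $A\tau^{i-j}$ in modulus. So it is within $0.1$ of the identity in operator norm. ∎

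**Proof of Theorem 2.2.** If the series terminates, then $\eta_n(\omega)=\eta_n(\hat\omega)=0$ for some $n$, and Lemma 4.3 shows that $N$ is bounded. Assume that it does not terminate.

*Lower bound.* The form (7) is a weighted sum over the points $X_{2i}=(\gamma_i,\delta_i)$ and $X_{2i-1}=(\gamma_i,\delta_{i-1})$. The weights satisfy $|c_{j+1}|\le C\rho^K|c_j|$, with $C$ independent of $K$. For large $K$, Lemma 5.2 therefore applies with
$$P_{2i-1}=\prod_{m<i}\frac{\gamma_m-\gamma}{\gamma_m-\gamma_i},\qquad P_{2i}=\prod_{m<i}\frac{\delta_m-\delta}{\delta_m-\delta_i}.$$
Both polynomials have $\ell^1$ norm at most $q^{-i^2/2}e^{O(i)}$. By (8), $\|P_\xi\|_2^2\le q^{-\kappa n^2}e^{Cn}\|\xi\|^2$ for $\xi\in\mathbb R^{2n+1}$.

Let $U_\pm$ be spanned by the $P_j$ with $j\le2n$ and $\pm c_j>0$. On $U_\pm$ we have $\pm\mathcal H(P_\xi)\ge0.79\|\xi\|^2$. Lemma 4.1 yields
$$N(\varepsilon)>2n\quad\text{if}\quad\varepsilon<q^{\kappa n^2}e^{-Cn}.\tag{9}$$

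*Upper bound.* Let $X_0>X_1>\cdots$ be the atoms of $\omega$, with masses $c_j$. Put $P_j=\prod_{m<j}(X_m-\gamma)/(X_m-X_j)$. For large $K$, Lemma 5.2 applies again.

Set $\xi_n=1$. Orthogonality of $P_\xi$ to $P_0,\dots,P_{n-1}$ is a linear system for $\xi_0,\dots,\xi_{n-1}$. Its matrix is within $0.21$ of a diagonal matrix of signs, and its right-hand side has norm at most $0.21$. So it has a solution of norm less than one. For this solution, $\int P_\xi^2\,d|\omega|<3$.

For $|t|\ge R$, every factor $|1-t/X_m|$ is at least $3$. Hence $|P_j(t)|\le A|P_n(t)|$ for $j<n$, and
$$|P_\xi(t)|\ge\Big(1-\frac{A\tau}{1-\tau}\Big)|c_n|^{-1/2}|P_n(t)|\ge|c_n|^{-1/2}q^{-n^2/2}e^{-Cn}.$$
In particular, all zeros of $P_\xi$ lie in $|t|<R$. Taking $\nu=2$ and using (8), we get $\eta_n(\omega)\le q^{\kappa n^2}e^{Cn}$. The same holds for $\hat\omega$. Lemma 4.3 yields
$$N(\varepsilon)\le2n+C\quad\text{if}\quad\varepsilon>q^{\kappa n^2}e^{Cn}.\tag{10}$$
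The thresholds in (9) and (10) both occur at $n=\sqrt{L/(\kappa\log(1/q))}+O(1)$. ∎

## 6 The asymmetric system

### 6.1 Upper bounds

Let $\beta>\alpha$. By (5), $\sum_u\gamma_u^\beta<\infty$. So the $j$-th largest node $\gamma_{(j)}$ in $(0,R/4]$, counted with multiplicity, is at most $Cj^{-1/\beta}$. The polynomial $P=\prod_{j\le n}(\gamma-\gamma_{(j)})$ is then at most $C^nn^{-n/\beta}$ in modulus at every node in $(0,R/4]$. On $|t|=R$ it is at least $(3R/4)^n$ in modulus. Hence $\eta_n(\omega),\eta_n(\hat\omega)\le C^nn^{-n/\beta}$. Lemma 4.3 and the limit $\beta\downarrow\alpha$ prove part 1 of Theorem 2.3.

If $a_1,a_2\ge1/2$, then $\omega$ and $\hat\omega$ are positive measures with infinite support. For each of them, the monic orthogonal polynomial of degree $n$ has its zeros in $[0,R/4]$, and its $L^2$ norm is at most that of $P$. Taking $\nu=2$ gives $\eta_n\le C^nn^{-2n/\beta}$. This proves the upper bound in part 2.

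### 6.2 Separation of the nodes

**Lemma 6.1.** *Let $a_1\ne a_2$. There are $c,\gamma^*>0$ with the following property. Let the distinct words $u,u'$ be permutations of each other, and let the node $\gamma$ of their longest common prefix satisfy $\gamma\le\gamma^*$. Then $|\gamma_u-\gamma_{u'}|\ge c\,\gamma\,\gamma_u$.*

*Proof.* Put $\phi(t)=\log t+v_1t$. By part 3 of Lemma 3.1,
$$\phi(f_r(t))-\phi(t)=\log q_r+(v_r-v_1)(t-f_r(t))+O(t^2).$$
Sum this along $u$ and along $u'$, starting after the common prefix. The terms $\log q_r$ have the same total for both words, and the errors sum to $O(\gamma^2)$. Therefore
$$\phi(\gamma_u)-\phi(\gamma_{u'})=(v_2-v_1)(J_u-J_{u'})+O(\gamma^2),$$
where $J_u$ is the sum of the decrements $t-f_2(t)$ caused by the letters $2$ after the prefix.

Suppose that $u$ continues with $2$ and $u'$ with $1$. Then $J_u\ge\gamma-f_2(\gamma)$ and $J_{u'}\le f_1(\gamma)$. So $J_u-J_{u'}\ge(1-q_1-q_2)\gamma-O(\gamma^2)$. Since $v_1\ne v_2$ and $q_1+q_2<1$, we get $|\phi(\gamma_u)-\phi(\gamma_{u'})|\ge c\gamma$ for small $\gamma$. Finally, $|\phi'(t)|\le C/t$, and the two nodes are comparable by (5). ∎

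**Lemma 6.2.** *Let $a_1\ne a_2$, $0<\beta<\alpha$ and $\gamma^*>0$. For every $n\ge2$ there is a set $W$ of $n$ words of length $O(\log n)$, all ending in $1$ and with nodes at most $\gamma^*$, such that*
$$\|P\|_1\le C^nn^{n/\beta}\max_{u\in W}|P(\gamma_u)|$$
*for every polynomial $P(\gamma)$ of degree less than $n$.*

*Proof.* We may assume that $\gamma^*$ is as small as Lemma 6.1 requires. Expand $(q_1^\alpha+q_2^\alpha)^m=1$. For some $i$, the numbers $B=\binom mi$ and $Q=q_1^iq_2^{m-i}$ satisfy $BQ^\alpha\ge1/(m+1)$. Fix $m$ so large that this implies $B\ge Q^{-\beta}$. Call the $B$ words with $i$ ones and $m-i$ twos *blocks*.

Choose $d$ with $B^{d-1}<n\le B^d$. Fix a prefix whose node is at most $\gamma^*$. Let $W$ consist of any $n$ words formed by this prefix, $d$ blocks, and a final letter $1$.

For a given $u\in W$, at most $B^{d-j+1}$ words of $W$ first differ from $u$ in block $j$. By Lemma 6.1 and (5), their nodes are at distance at least $cQ^{d+j}$ from $\gamma_u$. Now $\sum_jjB^{d-j+1}=O(n)$ and $Q^d\ge(Bn)^{-1/\beta}$. Hence
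$$\prod_{u'\in W\setminus\{u\}}|\gamma_u-\gamma_{u'}|\ge c^nn^{-n/\beta}.$$
The claim follows from Lagrange's interpolation formula. ∎

### 6.3 The sharp lower bound

Let $a_1\ne a_2$ and $a_1,a_2\ge1/2$. We isolate the two integrals in (7) with the multipliers
$$Y_-=\delta-\gamma z_1(\gamma),\qquad Y_+=(\delta-\hat w_1\gamma)\prod_{u:\ \gamma_u>2\gamma^*}(\gamma_u-\gamma).$$
The series $Y_-$ vanishes on the first branch, and $\|Y_-\|_1\le2$ by Lemma 3.1.

The factor $\delta-\hat w_1\gamma$ has exact order $\gamma$ on the first branch and is $O(\gamma^2)$ on the second. Recall that $\mu\ge c\hat\mu\ge0$. So, for small $\gamma^*$, the first integral in $\mathcal H(Y_+P)$ is at least twice the second, for every real polynomial $P(\gamma)$. For both signs we obtain
$$\pm\mathcal H(Y_\pm P)\ge c\int_{(0,\gamma^*]}\gamma^{2K+2}P(\gamma)^2\,d\hat\mu .$$

The words in Lemma 6.2 have length $O(\log n)$, so they satisfy $b_u\gamma_u^{2K+2}\ge n^{-C}$. Consequently, for $\beta<\alpha$ and $\deg P<n$,
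$$\pm\mathcal H(Y_\pm P)\ge c^nn^{-2n/\beta}\|P\|_2^2.\tag{11}$$
Since $\|Y_\pm P\|_2\le\|Y_\pm\|_1\|P\|_2$, Lemma 4.1 applies to the two $n$-dimensional spaces $\{Y_\pm P:\deg P<n\}$. It gives $N(\varepsilon)\ge2n$ whenever $\varepsilon<c^nn^{-2n/\beta}$. Thus $N(\varepsilon)\ge(\beta-o(1))L/\log L$. Letting $\beta\uparrow\alpha$ completes the proof of part 2 of Theorem 2.3. ∎

### 6.4 Arbitrary transmission probabilities

If some $a_r<1/2$, nearby nodes may carry masses of opposite signs. To exclude cancellation, we propagate (11) analytically in the parameters.

We use Cartan's estimate [14, Lecture 11]. Suppose that $g$ is analytic in $|t-t_0|\le2er$, with $|g|\le1$ and $|g(t_0)|\ge e^{-M}$. Then, for $0<\eta<1$, we have $\log|g|\ge-M\log(C/\eta)$ in $|t-t_0|\le r$, outside discs whose radii sum to at most $\eta r$. Here $C$ is an absolute constant.

Fix a parameter point $\theta_0$ covered by part 2, and keep its $K$ and $Y_-$ fixed. For any $\theta\in(0,1)^3$, define
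$$M_n(\theta)=\big(\langle H(\pi(\theta))\,\gamma^iY_-,\ \gamma^jY_-\rangle\big)_{0\le i,j<n}.$$
Then $\|M_n(\theta)\|\le4\|\pi(\theta)\|_1$. By (11), $|\det M_n(\theta_0)|\ge e^{-Cn^2\log n}$ for $n\ge2$.

Take a compact segment in $(0,1)^3$ that starts at $\theta_0$, and identify it with a real interval. By Lemma 2.1, $\pi$ extends to a bounded analytic function on a complex neighbourhood of the interval. So there is $C_1\ge4$ such that $G_n=\det(M_n/C_1)$ is analytic there with $|G_n|\le1$, for every $n$. Put
$$T_n=-\frac{\log|G_n|}{n^2\log n}\ge0 .$$

Apply Cartan's estimate along a chain of discs of a fixed small radius $r$. Each new centre is a real point, between $r/2$ and $r$ further along, outside the exceptional set for $\eta=1/8$. The number of discs is bounded independently of $n$, so $T_n\le C$ at all the centres. A second application, with variable $\eta$, gives on the segment
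$$\operatorname{Leb}\{T_n>t\}\le Ce^{-ct},\qquad t>0,\ n\ge2 .$$
By Fatou's lemma and the Borel–Cantelli lemma, almost every point of the segment satisfies
$$\liminf_{n\to\infty}T_n<\infty\qquad\text{and}\qquad T_{2^j}=O(\log j).\tag{12}$$
These two conditions are measurable in $\theta$ and do not depend on $C_1$. Polar coordinates around $\theta_0$ show that they hold for almost every $\theta\in(0,1)^3$.

Suppose that $\varepsilon<1$ and $N(\varepsilon)\le n/2$. Then $M_n$ is within $4\varepsilon$ of a matrix of rank at most $n/2$, and hence $|G_n|\le\varepsilon^{n/2}$. It follows that
$$N(\varepsilon)>n/2\quad\text{whenever}\quad L>2T_n\,n\log n .$$
The first condition in (12) gives the first assertion of part 3. For the second assertion, take $n$ to be a power of two comparable to $cL/(\log L\log\log L)$, with $c$ small. ∎

## 7 Comparison with truncation

Fix a state with $l\ge2$ and $k+l$ large. The table compares $N(\varepsilon)$ with the number of terms of (6) that exceed $\varepsilon$ in modulus at that state. The middle column follows from (8) in the first row, and from Proposition 3.3 and Lemma 6.2 in the second.

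| System | Terms of the series exceeding $\varepsilon$ | $N(\varepsilon)$ |
|---|---|---|
| $a_1=a_2$, non-terminating, $\kappa=1$ | order $L$ | $2\sqrt{L/\log(1/q)}+O(1)$ |
| $a_1\ne a_2$, both at least $1/2$ | at least $\varepsilon^{-c}$ | $(\alpha+o(1))L/\log L$ |

For example, take $\lambda=3/10$ and $a_1=a_2=1/2$. Then $w=1/3$, $\hat w=7/2$ and $q=2/21$, so $N(\varepsilon)/\sqrt L$ tends to about $1.30$. If $a_2$ is increased by any small amount, then $N(\varepsilon)\sim\alpha L/\log L$. The constant does not vanish with the asymmetry: as $a_2\downarrow1/2$, it tends to $\log2/\log(21/2)\approx0.29$.

## 8 Conclusions and possible extensions

We determined the optimal number of product-form terms up to an additive constant for identical relays. For different relays with transmission probabilities at least $1/2$, we determined it asymptotically. In both cases, Gaussian quadrature on the two branches of the kernel attains the optimum.

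The results count terms rather than arithmetic operations, and the error terms are not uniform in the parameters. For different relays with $\min(a_1,a_2)<1/2$, our lower bound holds only for almost all parameters and does not identify the constant. It is open whether $N(\varepsilon)\sim\alpha L/\log L$ holds generically there too. The same question can be asked for the compensation trees of [3] and [6].

## Appendix A. Stability and analyticity

*Proof of Lemma 2.1.* The chain is irreducible and aperiodic, and its jumps are bounded. A non-empty relay $r$ loses a packet with probability at least $s_r$. So the drift of $|Q|^2=Q_1^2+Q_2^2$ is at most
$$2\big(\lambda\min(Q_1,Q_2)-s_1Q_1-s_2Q_2\big)+2\le-2(1-\lambda/s)(s_1Q_1+s_2Q_2)+2 .$$
By Jensen's inequality, $|Q|$ has drift at most $-c$ outside a finite set. For small $\eta>0$, the function $e^{\eta|Q|}$ therefore satisfies a geometric drift condition.

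By [15, Theorem 16.0.1], the powers of the transition operator converge geometrically in norm, on $\ell^1$ with weight $e^{\eta|Q|}$, to the projection onto the equilibrium distribution. Thus $1$ is a simple isolated eigenvalue. The operator is a polynomial in $\theta$ with bounded coefficients, so the spectral projection is locally analytic in $\theta$ [16, Chapter VII]. Applying it to the unit mass at the origin gives the claim. ∎

## Appendix B. Compensation approach

*Proof of Lemma 3.1.* Direct calculation gives
$$D_r(1/t)-t=\frac{\bar\lambda s(1-t)(t-\rho)}{s_{r'}(\bar\lambda t+\lambda)}.\tag{13}$$

*Part 1.* The function $D_r(z)-\gamma z$ is positive at $z=1$, and negative near $0$ and near $\infty$. Equation (2) is equivalent to
$$z=h(z)(s_0z+s_r+s_{r'}\gamma z^2).\tag{14}$$
This is a quadratic if $\gamma=0$, and a cubic with a negative root if $\gamma>0$. So there are exactly two positive roots. They are simple, and hence analytic. The statement on $\gamma\hat z_r^2$ follows from (13) with $t=\sqrt\gamma$.

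Iterate the right-hand side of (14), starting from $z=0$. This gives polynomials in $\gamma$ whose coefficients are non-negative, do not decrease along the iteration, and sum to at most one. They converge to the least positive root, which is $z_r(\gamma)$.

*Part 2.* By (13), $D_r(1/\rho)=\rho>\delta$, while $D_r(\infty)<0$. Hence $Z_r>1/\rho$. Since $D_r(Z_r)=f_r(\gamma)Z_r$, the other claims follow from part 1.

*Part 3.* We have $D_r(s_r/s)>0$, so $w_r<s_r/s$. Together with $\hat w_r>1/\rho$, this gives $q_1+q_2<\rho$.

By (3), the ratio $Q=z_r/Z_r=f_r(\gamma)/\gamma$ satisfies
$$\frac{(1+Q)^2}Q=\frac{(1-\bar\lambda S-\lambda s_r)^2}{\lambda\bar\lambda s_rS}.$$
Put $B=1-\bar\lambda s_0-\lambda s_r$ and $T=B+2\bar\lambda s_0$. At $\gamma=0$ we have $dS/d\gamma=s_{r'}w_r$, and logarithmic differentiation gives
$$\frac{(1-q_r)^2}{1+q_r}\,v_r=\frac{s_{r'}w_rT}{Bs_0}.$$
Vieta's formulas give $w_r=(1+q_r)\bar\lambda s_r/B$ and $(1-q_r)^2/(1+q_r)^2=(T^2-4\bar\lambda s_0)/B^2$. Hence
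$$v_r=\frac{\bar\lambda s_1s_2}{s_0}\cdot\frac T{T^2-4\bar\lambda s_0},\qquad T=1+\bar\lambda s_0-\lambda s_r>2\sqrt{\bar\lambda s_0}.$$
The last fraction is strictly decreasing in $T$ on this range. Since $s_1-s_2=a_1-a_2$, the claim follows. ∎

*Proof of Lemma 5.1.* Regard $V=a(1-D(1/\zeta))-\bar a(1-\zeta)$ as a function of $\zeta=1/Z\in(0,\rho)$. Then
$$\frac{dV}{d\zeta}=1-\frac\lambda{\bar a(\bar\lambda\zeta+\lambda)^2}.\tag{15}$$
The map $\gamma\mapsto\zeta$ is injective, because $Z$ determines $\delta$ and hence $z$. Its derivative at $0$ is non-zero, because $D(Z)=\gamma z(\gamma)$.

We have $V(0)=0$ exactly when $1/\hat w=\zeta_0:=(1-2a)/\bar a$, which requires $a<1/2$. For such $a$, the equation $D(1/\zeta_0)=0$ reads $\zeta_0/(\bar\lambda\zeta_0+\lambda)=\bar a$. As $\bar a=1/(2-\zeta_0)$, this is equivalent to $\lambda=\zeta_0$. At this point (15) equals $1-\bar a/\lambda$, which is non-zero because $\zeta_0<\bar a$. So the zero is simple.

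For $a\ge1/2$, Step 3 showed that $V>0$. For $a<1/2$, each $V(\gamma_i)$ is real-analytic in $\lambda\in(0,s)$. It tends to $2a-1<0$ as $\lambda\to0$, because $\delta<\zeta<\rho$. It therefore has at most countably many zeros.

Finally, consider the connected region $0<a\le1/2$, $0<\lambda<4a^2\bar a$, which lies in the stability region. For each $i$, the continuous function $V(\gamma_i)$ takes both signs there, so it vanishes somewhere. In this region (15) is negative, since $\bar\lambda\zeta+\lambda<\lambda/s$. Hence no other $V(\gamma_j)$ vanishes at the same parameters. The series then consists of the terms $\Theta(\gamma_0),\dots,\Theta(\gamma_i)$ and $\hat\Theta(\gamma_1),\dots,\hat\Theta(\gamma_i)$. ∎
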